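# Sparse positive definite preconditioners for symmetric indefinite systems: a worst-case square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every nonsingular symmetric matrix $A$ of order $n$ with $O(1)$ nonzeros per row has a positive definite preconditioner with $O(n)$ nonzeros which lowers the condition number to $\sqrt{\operatorname{cond}(A)}$. We prove that, in the worst case, improving this exponent requires an almost dense preconditioner. We construct families $A_\varepsilon$, with seven nonzeros per row and one negative eigenvalue, for which every positive definite preconditioner with at most $cn^2/\log^2 n$ nonzeros, on any pattern, leaves a condition number at least $c_*\sqrt{\operatorname{cond}(A_\varepsilon)}$ as $\varepsilon\to0$. Here $c_*>0$ depends on $n$. On grids of dimension $d\ge3$ the worst-case threshold is $\Theta(n^{2-2/d})$ nonzeros, the fill of a complete factorization. Versions of the barrier survive low rank corrections, provided that the sparse part is a stencil, or has short rows and polynomially bounded conditioning. Finally, we give ill-conditioned two-dimensional systems on which a permutation is an optimal indefinite preconditioner, whereas MINRES with any positive definite stencil approximate inverse must, for some right-hand side, propagate information across a fixed fraction of the grid.

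## 1 Introduction

We study how sparse a positive definite preconditioner for a symmetric indefinite system can be. Such systems come from nonconvex optimization, KKT conditions and coupled PDEs. MINRES [12] requires a positive definite preconditioner, and Newton-type methods use one to obtain descent directions.

Fasano and Roma [5] build positive definite approximate inverses of the form $DD^T+R$. The low rank term $R$ is a by-product of a Krylov method, and $D$ can carry a diagonal, banded or block diagonal preconditioner. They obtain the eigenvalues $\pm1$ after $n$ steps, when the preconditioner is dense. This raises a question about the whole format: does a good positive definite preconditioner which is sparse, or sparse plus low rank, always exist?

For $M\succ0$, let $\kappa(M,A)$ be the ratio of the largest to the smallest modulus of the eigenvalues of $M^{-1}A$. If $A\succ0$, then $M=A$ is as sparse as $A$ and has $\kappa(M,A)=1$. Hence any need for more nonzeros in $M$ is caused by indefiniteness alone.

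Several positive results are known. The absolute value $|A|$ is ideal but generally dense [16]. A complete factorization $A=LDL^T$ gives the ideal preconditioner $L|D|L^T$ [8]. For saddle point matrices with a semidefinite leading block, augmentation clusters the eigenvalues at $\pm1$ without a factorization [10]. Preconditioners which are robust with respect to small parameters are known for many PDEs [11]. Recently, Brarda et al. [2] optimized sparse factors towards the spectrum $\{\pm1\}$, and noted that a prescribed pattern generally prevents exact clustering.

The lower bounds in [4] concern algorithms which see $A$ only through products. Here the preconditioner may depend on all the entries of $A$, at unlimited cost. We are not aware of earlier bounds of the kind below, which are our main results.

1. **Arbitrary patterns** (Proposition 2.1 and Theorem 2.4 a, b). The value $\kappa(M,A)\le\sqrt{\operatorname{cond}(A)}$ is always attainable on the pattern of $A^2+I$. Consider one-parameter families of fixed order $n$, with $\operatorname{cond}(A)\to\infty$. Doing asymptotically better can require $cn^2/\log^2n$ nonzeros. On grids of dimension $d\ge3$ it can require $cn^{2-2/d}$ nonzeros, while $O(n^{2-2/d})$ always suffice for $\kappa(M,A)=1$.

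2. **Low rank corrections** (Theorems 2.4 c and 3.1). For other families the barrier persists with $s$ nonzeros per row and a correction of rank $n/s^{O(1)}$, if the sparse part is positive definite with condition number $\operatorname{cond}(A)^{O(1)}$. For stencils of range $r$ in two dimensions it persists up to rank $cn/r^2$. That bound has explicit constants and needs no further hypothesis on the sparse part.

3. **Iteration counts** (Corollary 3.3). For suitable, exponentially ill-conditioned matrices on an $N\times N$ grid, MINRES with any positive definite approximate inverse of range $r$ needs $\Omega(N/r)$ steps to halve the worst-case residual. An indefinite preconditioner of range zero needs $O(1)$ steps, in its own inner product.

The main difficulty is that a good $M$ need not resemble $|A|$. Every factorization $A=XJX^T$, with $J$ a signature matrix, gives an ideal preconditioner $XX^T$, and these form an unbounded set. We show that, for our matrices, every preconditioner which beats the barrier must carry a certain semidefinite form of rank at most two. The underlying fact is that, for a real polynomial $f$ and a generic complex $\xi$, the form $\operatorname{Re}f(\xi)^2$ has a sparse representation, while $|f(\xi)|^2$ has none.

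Section 2 treats arbitrary patterns, Section 3 treats stencils and iteration counts, and Section 4 contains conclusions.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$ and $\|x\|_M^2=x^TMx$. The number of nonzeros of $M$ is $\operatorname{nnz}(M)$. A *grid matrix* has four unknowns at each node of $\{1,\dots,N\}^d$, so that $n=4N^d$. It has *range* $r$ if it does not couple nodes whose distance in the maximum norm exceeds $r$.

## 2 Preconditioners with an arbitrary sparsity pattern

We first record what can always be achieved. Then we introduce our matrices and prove the lower bounds. Item b) below combines [8] with nested dissection [7] and a bound on delayed pivots, in the spirit of [6, 14].

**Proposition 2.1** *Let $A$ be symmetric and nonsingular, with extreme singular values $\sigma_1\ge\sigma_n$.*

*a) The matrix $M=A^2+\sigma_1\sigma_nI$ satisfies $\kappa(M,A)\le\sqrt{\operatorname{cond}(A)}$.*

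*b) There is $M\succ0$ with $\kappa(M,A)=1$, having $O(nb)$ nonzeros if $A$ has bandwidth $b\ge1$, and $O(n^{2-2/d})$ nonzeros if $A$ is a grid matrix of range 1 in fixed dimension $d\ge3$.*

**Proof:** On $[\sigma_n,\sigma_1]$ the function $\lambda/(\lambda^2+\sigma_1\sigma_n)$ lies between $1/(\sigma_1+\sigma_n)$ and $1/(2\sqrt{\sigma_1\sigma_n})$. This gives a).

For b), split the grid recursively into $2^d$ mutually uncoupled boxes and a separator. For a box $\Omega$, let $\partial\Omega$ be the set of outside unknowns coupled to it. Process the boxes from the smallest upwards. The candidates at $\Omega$ are its separator and the unknowns delayed by its children. In the current Schur complement, restricted to the candidates, choose a nonsingular principal submatrix $D_\Omega$ whose order equals the rank. Eliminate it and delay the other candidates.

The Schur complement on the delayed unknowns is zero, so their number is the nullity of the principal submatrix $A[\Omega]$. This is at most $|\partial\Omega|$, because a null vector of $A[\Omega]$ annihilated by the rows $\partial\Omega$ extends by zero to a null vector of $A$. In particular, nothing is delayed at the root.

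Let $Z_\Omega$ be the pivot rows. Stacked together they form a nonsingular matrix, and $A=\sum Z_\Omega^TD_\Omega^{-1}Z_\Omega$. Hence $M=\sum Z_\Omega^T|D_\Omega|^{-1}Z_\Omega$ gives the eigenvalues $\pm1$. The rows $Z_\Omega$ are supported on the candidates and $\partial\Omega$, that is, on $O(\ell^{d-1})$ unknowns for a box of side $\ell$. Therefore

$$\operatorname{nnz}(M)=O\Big(\sum_j2^{jd}(N/2^j)^{2d-2}\Big)=O(N^{2d-2}).$$

For a band matrix use the chain $\Omega_j=\{1,\dots,jb\}$. There are $\lceil n/b\rceil$ steps, with supports of size at most $3b$. □

We shall repeatedly use the following observation. Let $A$ have $q$ negative eigenvalues, and put $K=\kappa(M,A)$. Call $M\succ0$ *normalized* if the eigenvalues of $M^{-1}A$ have moduli in $[1,K]$, which a scalar factor always achieves. An $M$-orthonormal basis of eigenvectors then shows that

$$|x^TAy|\le K\|x\|_M\|y\|_M\quad\text{for all }x,y,\tag{2.1}$$

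$$x^TMx\le x^TAx\quad\text{on a subspace }\mathcal P\text{ of codimension }q.\tag{2.2}$$

Our matrices have the form

$$A_\varepsilon=G+\varepsilon B+\varepsilon^2I,\qquad G=C^TC.\tag{2.3}$$

Up to a scalar factor, this is the Hessian of a regularized quadratic penalty function for the constraint $Cx=0$. Put $V=\ker C$. Let $V=V_+\oplus V_-\oplus W$ be the orthogonal decomposition into the positive, negative and null spectral subspaces of the compression of $B$ to $V$. Write $q=\dim V_-$.

**Assumption 2.1** *The matrix $G$ and the subspaces $V_-$ and $W$ are nonzero. The matrix $B$ is symmetric and $4\|B\|^2\le g$, where $g$ is the smallest positive eigenvalue of $G$.*

Fix $\varphi>0$ such that $v^TBv\le-\varphi\|v\|^2$ on $V_-$. For $\varepsilon\le\varphi/2$ we have

$$v^TA_\varepsilon v\le-\tfrac12\varepsilon\varphi\|v\|^2,\qquad v\in V_-.\tag{2.4}$$

We say that $(G,B)$ has *property $(P_m)$* if the following holds. Whenever $S$ is symmetric, $\operatorname{nnz}(S)\le m$, and the form $x^TSx$ is nonnegative on $V$ and zero on $W$, this form is zero on $V$.

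For a subspace $E$, let $\mu_E(M)$ be the maximum of $x^TMx$ over the unit vectors of $E$.

**Lemma 2.2** *Let Assumption 2.1 hold, and let $\varepsilon>0$ be small enough, depending only on $G$ and $B$.*

*a) $A_\varepsilon$ is nonsingular with exactly $q$ negative eigenvalues, and $\operatorname{cond}(A_\varepsilon)=\Theta(\varepsilon^{-2})$.*

*b) Let $M\succ0$, let $R$ be symmetric of rank at most $h$, and let $M+R\succ0$ be normalized for $A_\varepsilon$. There are a subspace $W_0\subseteq W$ of codimension at most $h$ and a linear map $\Phi:W_0\to V_-$ such that*

$$\|\Phi w\|^2\le\frac{2\varepsilon}{\varphi}\|w\|^2,\qquad\|w+\Phi w\|_M\le\varepsilon\|w\|.\tag{2.5}$$

*c) If $(P_m)$ holds, there is $\beta\in(0,1]$, depending only on $G$, $B$ and $m$, such that $\mu_W(M)\ge\beta\mu_V(M)$ for every $M\succeq0$ with $\operatorname{nnz}(M)\le m$.*

**Proof:** Let $x=u+v$, with $u\perp V$ and $v\in V_+\oplus W$. If $\varepsilon\|B\|\le g/2$, then

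$$x^TA_\varepsilon x\ge\tfrac g2\|u\|^2-2\varepsilon\|B\|\|u\|\|v\|+\varepsilon^2\|x\|^2\ge\tfrac12\varepsilon^2\|x\|^2.$$

On $V_-\oplus W$ we have $x^TA_\varepsilon x\le\varepsilon^2\|x\|^2$. Order the eigenvalues increasingly. Then (2.4) and the Courant–Fischer theorem give $\lambda_q\le-\varepsilon\varphi/2$ and $\varepsilon^2/2\le\lambda_{q+1}\le\varepsilon^2$. Since $\|A_\varepsilon\|\to\|G\|$, item a) follows.

For b), take $\mathcal P$ from (2.2) for $M+R$, and put $\mathcal T=\mathcal P\cap\ker R\cap(W\oplus V_-)$. Then $\dim\mathcal T\ge\dim W-h$. For $x=w+v\in\mathcal T$, with $w\in W$ and $v\in V_-$,

$$0\le x^TMx\le x^TA_\varepsilon x\le\varepsilon^2\|w\|^2-\tfrac12\varepsilon\varphi\|v\|^2.$$

Thus $w=0$ forces $v=0$. Hence $\mathcal T$ is the graph of a linear map $\Phi$, which satisfies (2.5).

For c), fix a pattern with at most $m$ entries. The restrictions to $V$ of the symmetric matrices with this pattern form a linear space of quadratic forms. Its nonnegative elements with $\mu_V=1$ form a compact set. By $(P_m)$, the continuous function $\mu_W$ is positive on this set. There are finitely many patterns, so c) follows. □

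**Lemma 2.3** *Let $\Pi$ be the space of real polynomials in $\nu$ variables, of degree less than $l$ in each, and let $k=l^\nu\ge2^{\nu+2}$. Let $f\mapsto x(f)$ be a linear isomorphism from $\Pi$ onto $\ker C$. Suppose that the coordinates of $x(f)$ include the values of $f$ on a tensor grid with $2l$ real nodes per axis. Then there is a diagonal $B$ such that Assumption 2.1 holds with $q=1$, and $(P_m)$ holds with $m=k^2/4$.*

**Proof:** Let $a_j$ be the $2^\nu k$ grid points and $L_j$ their Lagrange polynomials. For $\xi\in\mathbb C^\nu$,

$$f(\xi)^2=\sum_jL_j(\xi)f(a_j)^2,\qquad f\in\Pi.\tag{2.6}$$

We first choose $\xi$. For a pattern $\mathcal E$ with at most $m$ entries, let $\mathcal L_{\mathcal E}$ be the real span of the quadratic forms

$$f\mapsto x_i(f)x_{i'}(f),\quad(i,i')\in\mathcal E,\qquad\text{and}\qquad f\mapsto f(a_j)^2.$$

This space does not depend on $\xi$. Its dimension is at most $k^2/4+2^\nu k<k(k+1)/2$. Hence some nonzero real linear functional $\Lambda_{\mathcal E}$ on the quadratic forms on $\Pi$ annihilates it. Extend $\Lambda_{\mathcal E}$ complex-linearly, and consider the polynomial

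$$\psi_{\mathcal E}(\xi,\eta)=\Lambda_{\mathcal E}\big(f\mapsto f(\xi)f(\eta)\big).$$

Point evaluations span the dual of $\Pi$, so their products span all quadratic forms. Therefore $\psi_{\mathcal E}\ne0$. After an invertible linear change of variables, $\psi_{\mathcal E}(\xi,\bar\xi)$ is a nonzero polynomial in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. As there are finitely many patterns, we can choose $\xi\notin\mathbb R^\nu$ at which none of these polynomials vanishes. Then

$$\big(f\mapsto|f(\xi)|^2\big)\notin\mathcal L_{\mathcal E}\qquad\text{for every }\mathcal E.\tag{2.7}$$

Let $B$ have the diagonal entry $\omega\operatorname{Re}L_j(\xi)$ at the coordinate $f(a_j)$, and zeros elsewhere. Take $\omega>0$ so small that $4\|B\|^2\le g$. By (2.6),

$$x(f)^TBx(f)=\omega\big[(\operatorname{Re}f(\xi))^2-(\operatorname{Im}f(\xi))^2\big].$$

The map $f\mapsto f(\xi)$ is onto $\mathbb C$. Thus $q=1$ and $W=\{x(f):f(\xi)=0\}$, which has dimension $k-2>0$. Also $G\ne0$, since there are more than $k$ coordinates.

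Finally, let $S$ be as in $(P_m)$, with pattern $\mathcal E$. By the Cauchy–Schwarz inequality, its form on $V$ depends only on $f(\xi)$. Being nonnegative, it equals

$$\alpha|f(\xi)|^2+\operatorname{Re}\big(\zeta f(\xi)^2\big),\qquad\alpha\ge|\zeta|.$$

The whole form belongs to $\mathcal L_{\mathcal E}$. By (2.6), so does its second term. Hence (2.7) forces $\alpha=0$, and then $\zeta=0$. □

We can now state the main result. We say that a family (2.3) *has the square-root barrier* for a class of preconditioners $\widetilde M$ if $\operatorname{cond}(A_\varepsilon)=\Theta(\varepsilon^{-2})$ and there are $c_*,\varepsilon_0>0$ such that

$$\kappa(\widetilde M,A_\varepsilon)\ge c_*\sqrt{\operatorname{cond}(A_\varepsilon)}\tag{2.8}$$

for all $0<\varepsilon\le\varepsilon_0$ and all $\widetilde M$ in the class. The constants may depend on the family, and hence on $n$. Both the pattern and the entries of $\widetilde M$ may depend on $\varepsilon$.

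**Theorem 2.4** *The following statements hold.*

*a) There is an absolute constant $c>0$ such that, for all large $n$, some family of order $n$, with at most seven nonzeros per row and one negative eigenvalue, has the square-root barrier for all $M\succ0$ with $\operatorname{nnz}(M)\le cn^2/\log^2n$.*

*b) For every $d\ge3$ there is $c_d>0$ such that, for all large $N$, some family of grid matrices of range 1, with one negative eigenvalue, has the square-root barrier for all $M\succ0$ with $\operatorname{nnz}(M)\le c_dn^{2-2/d}$.*

*c) For every integer $p\ge1$ there is $e_p$ with the following property. For all integers $s\ge2$ and $n\ge s^{e_p}$, some family of order $n$, with at most seven nonzeros per row, has the square-root barrier for all $M+R\succ0$ such that*

- *$M\succ0$ has at most $s$ nonzeros per row, and $\operatorname{cond}(M)\le\operatorname{cond}(A_\varepsilon)^p$;*
- *$R$ is symmetric, of rank at most $n/s^{e_p}$.*

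**Proof:** We first show that Assumption 2.1 and $(P_m)$ imply the barrier for $\operatorname{nnz}(M)\le m$. Normalize $M$ and put $\mu=\mu_V(M)$. Apply (2.5) with $h=0$. Every unit vector $w\in W$ satisfies

$$\|w\|_M^2\le2\|w+\Phi w\|_M^2+2\|\Phi w\|_M^2\le2\varepsilon^2+4\varepsilon\mu/\varphi.$$

By Lemma 2.2 c), the right-hand side is at least $\beta\mu$. For $\varepsilon\le\beta\varphi/8$ this gives $\mu\le4\varepsilon^2/\beta$. Now (2.1) and (2.4) yield $\kappa(M,A_\varepsilon)\ge\beta\varphi/(8\varepsilon)$. By Lemma 2.2 a), this is (2.8).

*Item a).* Take $\nu=1$ and let $k\ge8$ be a power of two. Expand $f$ in Chebyshev polynomials. The fast Fourier transform evaluates $f$ at $2k$ Chebyshev nodes by a real linear circuit with $n_k=O(k\log k)$ gates, inputs included. Each gate which is not an input is a linear combination of at most two earlier gates. By inserting copies, we may assume that each gate is used at most twice.

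Introduce one unknown per gate, and let $C$ have one row per gate equation. Then $\ker C$ is isomorphic to $\Pi$, as Lemma 2.3 requires. Every row and column of $C$ has at most three nonzeros, so $A_\varepsilon$ has at most seven per row. Choose the largest $k$ with $n_k\le n$, and give each remaining unknown the equation $x_i=0$. Then $k=\Omega(n/\log n)$, and $m=k^2/4$ proves a).

*Item b).* Take $\nu=d-1$ and $l=\lfloor N/(2\nu)\rfloor$. To evaluate $f$ on $\{1,\dots,2l\}^\nu$, pad its coefficient array with zeros and apply a Vandermonde matrix $U$ of order $2l$ along each axis in turn. We assign $2l$ consecutive layers, in the last grid direction, to each of these $\nu$ stages.

Consider one line along the current axis. Let $i$ be the position on it and $j$ the layer, with $1\le i,j\le2l$. On the four unknowns $u,v,w,y$ at each node impose

$$u_{ij}=u_{i,j-1},\qquad v_{ij}=v_{i-1,j}+U_{ji}u_{ij},\qquad w_{ij}=w_{i+1,j},\qquad y_{ij}=y_{i,j-1}+\delta_{ij}w_{ij}.$$

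Here $v_{0j}=y_{i0}=0$, the symbol $w_{2l+1,j}$ means $v_{2l,j}$, and $u_{i0}$ means the output $y$ of the preceding stage. In the first stage, the $u_{i1}$ are the free coefficients of $f$ or are set to zero. Then $y_{j,2l}=\sum_iU_{ji}u_{i1}$, as required. Set all unused unknowns to zero.

Each equation involves at most two adjacent nodes, so $A_\varepsilon$ has range 1. Lemma 2.3 gives $m=l^{2d-2}/4\ge c_dn^{2-2/d}$.

*Item c).* Let $k\ge8$ be the smallest power of two with $sn_k\le m=k^2/4$. Both $n_k$ and $m$ are bounded by a fixed power of $s$. Choose $e_p$ so that $s^{e_p}\ge8n_k(m+1)^{6p}$ for all $s\ge2$. Take the direct sum of $t=\lfloor n/n_k\rfloor$ copies of the pair $(G,B)$ from a), padded as before. The permitted rank $h$ then satisfies

$$h\le\frac{t}{4(m+1)^{6p}}.$$

Each of the $t$ diagonal blocks of $M$ has at most $m$ nonzeros, and is coupled to at most $m$ other blocks. Let $\beta$ be the constant of one copy. Scale $M$ and $R$ together so that $M+R$ is normalized. Put $\mu_i=\mu_{V_i}(M)$, where $V_i$ is the kernel in copy $i$.

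Since $h<\dim W$, (2.5) gives $\lambda_{\min}(M)\le\varepsilon^2$. For small $\varepsilon$ we have $\operatorname{cond}(M)\le\varepsilon^{-3p}$, so $\|M\|\le\varepsilon^{2-3p}$. Define

$$\theta_j=\frac8\beta\,\varepsilon^{2-j/2},\qquad I_j=\{i:\mu_i>\theta_j\},\qquad0\le j\le6p.$$

Then $I_{6p}$ is empty. We claim that, for small $\varepsilon$,

$$|I_j|\le(m+1)\big(h+|I_{j+1}|\big).\tag{2.9}$$

Otherwise $I_j$ contains more than $h+|I_{j+1}|$ mutually uncoupled blocks. By Lemma 2.2 c), each of them contains a unit vector $w_i\in W$ with $\|w_i\|_M^2>\beta\theta_j$. The same inequality holds for every unit vector in their span.

Each copy contributes one dimension to $V_-$. Hence this span contains a unit vector $w\in W_0$ such that $\Phi w$ has no component in the blocks $I_{j+1}$. The triangle and Cauchy–Schwarz inequalities give $\|\Phi w\|_M^2\le t\theta_{j+1}\|\Phi w\|^2$. Thus, by (2.5),

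$$\beta\theta_j<\|w\|_M^2\le2\varepsilon^2+\frac{4t\varepsilon\theta_{j+1}}{\varphi}\le\Big(\frac\beta4+\frac{4t\sqrt\varepsilon}{\varphi}\Big)\theta_j.$$

This is impossible for small $\varepsilon$, which proves (2.9).

Iterating (2.9) gives $|I_0|\le2h(m+1)^{6p}\le t/2$. The negative directions of the other copies span a space of dimension at least $t/2>h$. This space contains a unit vector $v\in\ker R$, and $v^T(M+R)v\le t\theta_0$. Now (2.1) and (2.4) give $\kappa(M+R,A_\varepsilon)\ge\beta\varphi/(16t\varepsilon)$. □

**Remark 2.1** By Proposition 2.1, the exponent $1/2$ in (2.8) is sharp. The threshold in b) is sharp up to a constant, and the one in a) up to $\log^2n$. In the worst case, a parameter-robust positive definite preconditioner on a three-dimensional grid therefore has $\Theta(n^{4/3})$ nonzeros, like the complete nested dissection factor.

**Remark 2.2** Bounds which allow a correction of rank $h$ remain true after any $h$ eigenvalues are discarded. Indeed, if $z_i$ are $M$-orthonormal eigenvectors of $M^{-1}A$, adding $(\alpha_i-1)Mz_iz_i^TM$ to $M$ divides the $i$th eigenvalue by $\alpha_i>0$ and preserves the others. Thus c) is not caused by a few outliers. Items a) and b) make no such claim, since there $|A_\varepsilon|-A_\varepsilon$ has rank one.

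**Remark 2.3** Since $\kappa(M,A)=\kappa(M^{-1},A^{-1})$, the theorem also applies to approximate inverses. In a), the system matrix $A_\varepsilon^{-1}$ has an exact indefinite inverse with at most $7n$ nonzeros. Every robust positive definite approximate inverse of it needs $\Omega(n^2/\log^2n)$ nonzeros.

## 3 Local preconditioners with a low rank correction

We now consider matrices $S+R$, where $S$ has range $r\ge1$ on a two-dimensional grid and $R$ has low rank. This includes the class of [5] whenever $D$ is local. Here the constants are explicit, and we obtain a bound on the number of iterations.

The construction uses the product complex behind surface codes [15], with an exponential deformation as in [17]. The idea of moving a cycle away from itself is familiar from topological codes [3].

Put $\ell=6(r+1)$, and let $(\theta,\gamma)$ be either $(1,\ell^2)$ or $(1/2,16)$. Let $D\in\mathbb R^{(\ell-1)\times\ell}$ be given by $(Dx)_i=x_{i+1}-\theta x_i$. Its kernel is spanned by the unit vector $v$ with positive entries proportional to $\theta^i$. For $\theta=1$ the smallest eigenvalue of $DD^T$ is $4\sin^2(\pi/2\ell)\ge4/\ell^2$. For $\theta=1/2$ its spectrum lies in $[1/4,9/4]$. In both cases $\gamma DD^T\succeq4I$.

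On the pairs $(U,U')\in\mathbb R^{\ell\times\ell}\times\mathbb R^{(\ell-1)\times(\ell-1)}$, and for $Q\in\mathbb R^{\ell\times(\ell-1)}$, define

$$C(U,U')=DU-U'D,\qquad ZQ=(QD,\,DQ).$$

Then $CZ=0$. Direct multiplication shows that $\Delta=C^TC+ZZ^T$ satisfies

$$\Delta(U,U')=\big(D^TDU+UD^TD,\ DD^TU'+U'DD^T\big).$$

Hence $\ker\Delta$ is one-dimensional, the nonzero eigenvalues of $\gamma\Delta$ are at least 4, and $\|\Delta\|\le8$. For $\theta=1/2$ we have $\|\Delta\|\le9/2$. For $0<\varepsilon\le1/(2\gamma)$ set

$$X=\varepsilon^{-1}C^TC+\gamma\varepsilon I,\qquad Y=\varepsilon^{-1}ZZ^T+\gamma\varepsilon I,\qquad A=\begin{pmatrix}X&I\\I&Y\end{pmatrix}.\tag{3.1}$$

Since $CZ=0$,

$$XY=YX=\gamma\Delta+\gamma^2\varepsilon^2I.\tag{3.2}$$

Attach $U_{ij}$ and $U'_{ij}$ to the node $(i,j)$. Then $A$ has range 1 on an $\ell\times\ell$ patch. Place

$$t=\big\lfloor N/(7(r+1))\big\rfloor^2$$

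uncoupled patches in the $N\times N$ grid, at mutual distance greater than $r$. On all unused unknowns put $X=Y=2I$. We keep the names $X,Y,A$ for the resulting matrices.

**Theorem 3.1** *Let $t\ge\max\{1,4h\}$. Let $M=S+R\succ0$, where $S$ is symmetric of range $r$ and $R$ has rank at most $h$. Let $K$ denote either $\kappa(M,A)$ or $\kappa(M^{-1},A)$.*

*a) If $\theta=1$, then $K\ge\sqrt{\operatorname{cond}(A)}/(14\ell^3)$.*

*b) If $\theta=1/2$, then $K\ge4^{-\ell}/(22\varepsilon)$.*

*c) If $\theta=1/2$ and $\Sigma$ is the permutation which exchanges the two blocks in (3.1), then $\Sigma A$ is self-adjoint in the inner product $\operatorname{diag}(X,Y)$. Its eigenvalues have moduli in $[1/2,10]$.*

**Proof:** The Schur complement $Y-X^{-1}$ equals $X^{-1}(XY-I)$. By (3.2), $A$ is nonsingular with exactly $t$ negative eigenvalues. The matrix $F=(XY-I)^{-1}$ has norm at most $4/3$, and

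$$A^{-1}=\begin{pmatrix}FY&-F\\-F&FX\end{pmatrix}.$$

Let $\mathcal A$ be $A$ in the first case and $A^{-1}$ in the second, so that $K=\kappa(M,\mathcal A)$. Normalize $M$ for $\mathcal A$.

In one patch consider the unit vectors

$$a_j=(ve_j^T,0)\in\ker C,\qquad b_i=(e_iv^T,0)\in\ker Z^T.$$

They are supported on column $j$ and row $i$ of the patch, respectively, and $a_j^Tb_i=v_iv_j$. Put $\sigma=\min_iv_i^2$ and $\eta=4\gamma\varepsilon/3$. If $\mathcal A=A$, place the vectors $a_j$ in the first block and the vectors $b_i$ in the second. If $\mathcal A=A^{-1}$, do the opposite.

We have $X=\gamma\varepsilon I$ on $\ker C$ and $Y=\gamma\varepsilon I$ on $\ker Z^T$. Hence, in both cases,

$$x^T\mathcal Ax\le\eta\|x\|^2\quad\text{on }\operatorname{span}\{a_j\}\text{ and on }\operatorname{span}\{b_i\}.\tag{3.3}$$

Moreover, the $\mathcal A$-pairing of $a_j$ and $b_i$ is at least $\sigma$. For $\mathcal A=A$ it equals $v_iv_j$. For $\mathcal A=A^{-1}$, note that $\ker C=\ker\Delta\oplus\operatorname{range}Z$, that $F$ preserves both summands, and that $b_i\perp\operatorname{range}Z$. The pairing is therefore $-b_i^TFa_j=v_iv_j/(1-\gamma^2\varepsilon^2)$.

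In each patch select six columns at spacing $r+1$. The form $S$ is diagonal on the resulting $6t$ orthonormal vectors $a_j$. Call one of them *bad* if its diagonal entry exceeds $\eta$. By (2.2) and (3.3), we have $x^TSx\le\eta\|x\|^2$ on the intersection of their span with $\mathcal P\cap\ker R$. This intersection has codimension at most $t+h$ in the span. So at most $t+h$ vectors are bad, and at most $(t+h)/6$ patches have six bad columns. The same argument applies to six rows per patch.

Consequently, at least $t-(t+h)/3>2h$ patches have both a good column and a good row. Choose one of each in every such patch. On the span of the chosen columns, and on that of the chosen rows, $x^TSx\le\eta\|x\|^2$. Between these two lists, the matrix of $\mathcal A$ is a diagonal matrix $\Gamma\succeq\sigma I$.

There is a nonzero coefficient vector $z$ such that both the combination $x$ of columns with coefficients $z$, and the combination $y$ of rows with coefficients $\Gamma z$, lie in $\ker R$. Indeed, these are at most $2h$ linear conditions. By (2.1),

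$$\sigma\|x\|\|y\|\le x^T\mathcal Ay\le K\eta\|x\|\|y\|,\qquad\text{so}\qquad K\ge\frac{3\sigma}{4\gamma\varepsilon}.$$

For $\theta=1$ we have $\sigma=1/\ell$. Also $\|A\|\le9/\varepsilon$ and $\|A^{-1}\|\le12/\varepsilon$, which gives a). For $\theta=1/2$ we have $\sigma\ge4^{-\ell}$, which gives b).

Finally,

$$\operatorname{diag}(X,Y)\,\Sigma A=\begin{pmatrix}X&XY\\YX&Y\end{pmatrix}$$

is symmetric. The eigenvalues of $\Sigma A$ are $1\pm\sqrt\lambda$, where $\lambda$ runs over the eigenvalues of $XY$. By (3.2), these lie in $(0,1/4]\cup[4,72.25]$. This proves c). □

A large condition number does not by itself imply slow convergence. The next lemma supplies the link: fast convergence produces a polynomial preconditioner which is positive definite and has a small condition number. Its proof uses the classical representation of Pólya frequency functions [13].

**Lemma 3.2** *Let $E\subset\mathbb R$ be nonempty. Let $p$ be a real polynomial of degree at most $\tau$, with $p(0)=1$ and $|p|\le1/2$ on $E$. Then there is a real polynomial $\chi$ of degree at most $4\tau-2$ such that $3/8\le|x|\chi(x)\le3/2$ on $E$.*

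**Proof:** For real $x$ we have $|1-x/\rho|\ge|1-x\operatorname{Re}(1/\rho)|$. We may therefore assume that all roots of $p$ are real. Put $P=p^2=\prod_j(1-x/\rho_j)$. Write $1/P=g_++g_-$, where $g_+$ and $g_-$ collect the principal parts at the positive and negative roots.

Let $T=\sum_jT_j/\rho_j$, where the $T_j$ are independent exponential random variables of mean one. In a strip around the imaginary axis, $1/P(z)=\mathbb E\,e^{zT}=G_+(z)+G_-(z)$, where

$$G_\pm(z)=\mathbb E\big[e^{zT}\mathbf 1_{\{\pm T>0\}}\big].$$

Both $G_+$ and $g_+$ are analytic near the closed left half-plane and bounded on it. The same holds for $G_-$ and $g_-$ on the right. Hence $G_+-g_+=g_--G_-$ extends to a bounded entire function. It tends to zero along the negative real axis, so it vanishes. It follows that $0\le g_+(x)\le1$ for $x\le0$, and $0\le g_-(x)\le1$ for $x\ge0$.

The polynomial

$$u=P(g_+-g_-)=1-2Pg_-=-1+2Pg_+$$

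has degree at most $2\tau-1$. Since $0\le P\le1/4$ on $E$, we obtain $|u(x)-\operatorname{sign}x|\le1/2$ there. The polynomial $\chi(x)=u(x)(1-P(x))/x$ has the required properties. □

**Corollary 3.3** *There is an absolute constant $c_0$ with the following property. Let $r,\tau\ge1$ and $h\ge0$ be integers with*

$$N^2\ge c_0\,\tau^2r^2(1+\tau h).$$

*There is a matrix $A$ of range 1 on the $N\times N$ grid, with $\operatorname{cond}(A)\le e^{c_0\tau r}$, such that:*

*a) the conclusions of Theorem 3.1 c) hold;*

*b) for every approximate inverse $H=S+R\succ0$, with $S$ symmetric of range $r$ and $\operatorname{rank}R\le h$, there is a right-hand side for which $\tau$ steps of MINRES, preconditioned by $H$ and started at zero, fail to halve the residual in the norm $\|\cdot\|_H$, in exact arithmetic.*

**Proof:** Put $r'=4\tau(r+1)$ and $h'=4\tau h$. Use the construction above with $r'$ in place of $r$, with $\theta=1/2$ and $\varepsilon=4^{-\ell}/100$. For large $c_0$ we have $t\ge\max\{1,4h'\}$ and $\operatorname{cond}(A)\le108/\varepsilon^2\le e^{c_0\tau r}$. Item a) is immediate.

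The worst-case residual reduction of MINRES after $\tau$ steps equals $\min_p\max_\lambda|p(\lambda)|$. Here $p$ has degree at most $\tau$, $p(0)=1$, and $\lambda$ runs over the eigenvalues of $HA$ [9, Section 3.1]. If b) fails, Lemma 3.2 applies to this spectrum. Put

$$H'=\chi(HA)H=H^{1/2}\chi(H^{1/2}AH^{1/2})H^{1/2}.$$

Then $H'\succ0$. The eigenvalues of $H'A$ are $\lambda\chi(\lambda)$, so $\kappa(H'^{-1},A)\le4$.

The matrix $S'=\chi(SA)S$ is symmetric and has range at most $r'$. The identity

$$(HA)^jH-(SA)^jS=\sum_{i=0}^j(SA)^iR(AH)^{j-i}$$

shows that the columns of $H'-S'$ lie in $\sum_{i\le4\tau-2}(SA)^i\operatorname{range}R$. Thus $\operatorname{rank}(H'-S')\le h'$. Theorem 3.1 b) gives $\kappa(H'^{-1},A)\ge100/22>4$, a contradiction. □

**Remark 3.1** For $h=0$ the corollary gives $\Omega(N/r)$ steps. For $h\ge1$ it gives $\Omega\big((n/(r^2h))^{1/3}\big)$ steps, however the correction is obtained. By contrast, MINRES applied to $\Sigma A$ in the local inner product $\operatorname{diag}(X,Y)$, in the manner of Bramble and Pasciak [1], converges at a rate independent of $N$ and $\varepsilon$. Each method is measured here in the norm which it minimizes. The two norms need not be uniformly equivalent, and the lower bound is only logarithmic in $\operatorname{cond}(A)$.

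## 4 Conclusions

We have shown that positive definiteness can destroy the sparsity of a preconditioner. For one-parameter families on grids of dimension at least three, the best worst-case exponent of $\operatorname{cond}(A)$ stays at $1/2$ from $O(n)$ nonzeros up to a constant fraction of the complete fill. At the order of the complete fill it drops to zero. One negative eigenvalue suffices for this behaviour. With more negative eigenvalues, and under the hypotheses of Theorems 2.4 c) or 3.1, low rank corrections do not remove the barrier.

These are worst-case results for explicit sparse and sparse plus low rank formats. They do not cover preconditioners defined through auxiliary variables or long products of sparse factors. Three questions remain open. The first is whether the constant $c_*$ in Theorem 2.4 can be made polynomial in $1/n$. The second is whether the hypothesis on $\operatorname{cond}(M)$ in item c) can be removed. The third is the exact threshold for arbitrary patterns in two dimensions.
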